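# A Short Proof of the Guarantees of the Lifted Hessian–Riemannian Flow for Passivity-Constrained LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gießler and Hohmann introduced a gradient flow that lowers the linear quadratic regulator (LQR) cost while keeping the closed loop strictly passive. Their main theorem has seven parts, and its proof draws on seven auxiliary results. We prove all seven parts, under the same assumptions, from two short lemmas and one variational identity. The identity expresses the flow in terms of the gain and the inverse storage matrix. Testing it with the velocity gives descent, the margin bound, and global existence, and testing it with a pure gain change gives the condition on limits. The proof computes neither the lifted gradient nor the kernel of the barrier Hessian, uses no Schur complement, and treats all feedthrough matrices at once. It also shows that limits with a nondegenerate storage matrix satisfy the whole necessary condition of Gießler and Hohmann, of which their theorem gives only the symmetry part.

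**Index Terms.** Passivity, LQR, Riemannian gradient flow, logarithmic barrier.

## I. Introduction

A passive system stores no more energy than it receives through its port [1], which makes it a dependable component of a feedback interconnection [2, Chapter 6]. Many state-feedback gains may passivate a given plant, and it is natural to look for one with the least LQR cost. These gains can form a nonconvex set [3, Lemma 10].

Gießler and Hohmann [4] approach this problem in lifted variables $(Z,W)$, where $Z$ is the inverse storage matrix and $K=WZ^{-1}$ is the gain. Passivity becomes a linear matrix inequality (LMI), and the Hessian of its logarithmic barrier, completed along its kernel, defines a gradient flow. Their main result [4, Theorem 2] establishes global existence, strict passivity, descent, a bound on the passivity margin, independence of coordinates, and properties of equilibria and limits. Its proof is carried out in the lifted coordinates.

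We give a simpler proof, based on the observation that the lifting is needed only to define the metric. Afterwards one can use $(Z,K)$ as variables. The objective is then the ordinary LQR cost, and the flow becomes an identity that we test in two ways.

### A. Literature Review

*Passivity-Constrained Synthesis:* The substitution $W=KZ$ is a standard LMI technique [5], applied to the present problem in [3]. The reduced LMI, the metric, the flow, and the theorem are due to [4], which contains the only earlier proof known to us. We keep one estimate of that proof, which bounds the change of the certificate by the length of the trajectory, and rederive it in matrix form. No result of [3] or [4] is assumed.

*Policy Optimization:* Bu, Mesbahi, and Mesbahi [6] study the unconstrained LQR cost as a function of the gain. Like [4], we take its basic properties from there.

*Barrier Gradient Flows:* Flows in barrier metrics are studied in [7], [8]. Testing such a flow against directions and integrating the barrier term in time are devices of Alvarez, Bolte, and Brahic [7, Section 3.3 and proof of Theorem 4.1]. For positive definite Hessian metrics and nonconvex costs, Ding and Toh [9] show that convergent trajectories have stationary limits. Riemannian length in barrier metrics is treated in [10]. Our argument for accumulation points is the usual one behind LaSalle's invariance principle [2, Section 4.2].

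### B. Contributions

1. One factorization that describes the certificates for all feedthrough matrices (Lemma 1), and one trace identity that shows the metric to be positive definite without finding the kernel of the Hessian (Lemma 2).
2. A proof of all parts of [4, Theorem 2] from the variational identity (12).
3. At no extra cost, the positive semidefiniteness part of the necessary condition [4, Proposition 2] for limits of the flow (Theorem 1(vii)).

### C. Notation

We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices and $\succeq$, $\succ$ for the semidefinite and definite orders. Matrices carry the inner product $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ with norm $\|\cdot\|_F$, and $\|w\|_G^2=w^\top Gw$ for vectors. Blocks of size zero are allowed.

## II. Preliminaries

### A. Passivity

A system
$$\dot x=Ax+B_dd,\qquad y=Cx+Dd \tag{1}$$
with state in $\mathbb R^n$ and port variables in $\mathbb R^p$ is called strictly passive with storage function $S\ge0$ if, for some positive definite $\psi$, we have $\dot S\le d^\top y-\psi(x)$ for all $x$ and $d$. For $S(x)=\frac12x^\top Px$ with $P\succ0$, expansion gives
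$$\dot S-d^\top y=\frac12\begin{bmatrix}x\\d\end{bmatrix}^{\!\top}\!M\begin{bmatrix}x\\d\end{bmatrix},\qquad M:=\begin{bmatrix}A^\top P+PA&PB_d-C^\top\\B_d^\top P-C&-D-D^\top\end{bmatrix}. \tag{2}$$
Thus $M+\operatorname{diag}(N,0)\preceq0$ with $N\succ0$ implies strict passivity, with $\psi(x)=\frac12x^\top Nx$.

A semidefinite matrix annihilates every vector on which its quadratic form vanishes. Hence $M\preceq0$ implies
$$D+D^\top\succeq0,\qquad (PB_d-C^\top)d=0\quad\text{for }d\in\ker(D+D^\top). \tag{3}$$
In particular, the equality $B_d^\top P=C$ that [4] imposes separately for $D=0$ is already contained in the matrix inequality.

### B. LQR Cost

Let $B_u\in\mathbb R^{n\times m}$, $Q\succeq0$, $R\succ0$, and $A_K:=A-B_uK$. On the open set $\mathcal K$ of gains for which $A_K$ is Hurwitz, the LQR cost is $f_K:=\operatorname{tr}X_K\ge0$, where
$$A_K^\top X_K+X_KA_K+Q+K^\top RK=0.$$
For stabilizable $(A,B_u)$ and detectable $(Q^{1/2},A)$, we use three facts from [6, Section 3.4]. The cost is smooth on $\mathcal K$, its sublevel sets are compact, and $\nabla f_K=0$ holds exactly at the optimal LQR gain $K^*$.

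### C. Differential Equations

A smooth vector field on an open set has a unique maximal solution through each point. If this solution stays in a compact subset of the domain in forward time, it is defined for all $t\ge0$. Its value at a fixed time depends continuously on the initial point [2, Theorems 3.1, 3.3, and 3.5].

## III. Problem Formulation

Applying $u=-Kx$ to the plant $\dot x=Ax+B_uu+B_dd$, $y=Cx+Dd$ gives (1) with $A_K$ in place of $A$. Let $M_K$ be the corresponding matrix in (2). We call $P\succ0$ a *certificate* of $K$ if $M_K\preceq0$, and a *strict certificate* if $M_K+\operatorname{diag}(N,0)\preceq0$ for some $N\succ0$.

The gains with a certificate form $\mathcal P^0$, and those with a strict certificate form $\mathcal P^+$. Lyapunov's theorem gives $\mathcal P^+\subseteq\mathcal K$. The synthesis task is to minimize $f_K$ over the stabilizing gains in either set. We adopt the hypotheses of [4] throughout.

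**Assumption 1.** We have $\operatorname{rank}B_u=m$ and $\mathcal P^+\neq\emptyset$, together with stabilizability of $(A,B_u)$ and detectability of $(Q^{1/2},A)$.

## IV. Lifted Formulation

### A. Factorization of the Passivity Inequality

Choose an orthogonal matrix $[U\ \,V]$ such that $V$ spans $\ker(D+D^\top)$, and let $r$ be the number of columns of $U$. By Assumption 1 and (3), the matrix $\Lambda:=U^\top(D+D^\top)U$ is positive definite, and the affine space
$$\mathcal Z:=\{Z\in\mathbb S^n\mid(B_d-ZC^\top)V=0\}$$
is nonempty. Following [4], set
$$\bar N(Z,W):=\begin{bmatrix}AZ+ZA^\top-B_uW-W^\top B_u^\top&(B_d-ZC^\top)U\\U^\top(B_d^\top-CZ)&-\Lambda\end{bmatrix}. \tag{4}$$
Whenever $Z\succ0$, we write $P=Z^{-1}$ and $K=WP$.

**Lemma 1.** Let $Z\in\mathcal Z$ and $Z\succ0$. Then $P$ is a certificate of $K$ if and only if $\bar N\preceq0$, and a strict certificate if and only if $\bar N\prec0$.

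*Proof.* We have $(B_d-ZC^\top)UU^\top=B_d-ZC^\top$ and $U\Lambda U^\top=D+D^\top$. With $E:=\operatorname{diag}(P,U^\top)$, block multiplication therefore gives
$$M_K+\operatorname{diag}(N,0)=E^\top\bigl(\bar N+\operatorname{diag}(ZNZ,0)\bigr)E. \tag{5}$$
Since $E$ is surjective, the left side is negative semidefinite exactly when the middle factor is. Taking $N=0$ proves the first claim.

If $\bar N\prec0$, every sufficiently small $N\succ0$ works. Conversely, suppose some $N\succ0$ works, and let $z=(z_1,z_2)\ne0$. Then $z^\top\bar Nz\le-z_1^\top ZNZz_1<0$ if $z_1\ne0$, and $z^\top\bar Nz=-z_2^\top\Lambda z_2<0$ otherwise. ∎

### B. Coordinates and Directions

Fix an affine bijection $\theta\mapsto(Z,W)$ from $\mathbb R^{n_\theta}$ onto $\mathcal Z\times\mathbb R^{m\times n}$. The coordinates of [4] are one such choice, and their affine reparameterizations give all others. The domain $\Theta$ of the flow consists of the $\theta$ for which $Z\succ0$ and $P$ is a strict certificate of $K$. (In [4], this condition is written after a congruence with $\operatorname{diag}(Z,I_p)$.) By Lemma 1,
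$$\Theta=\{\theta\mid\Upsilon\succ0\},\qquad\Upsilon:=\operatorname{diag}(Z,-\bar N), \tag{6}$$
so $\Theta$ is open. The margin is $\delta(\theta):=\lambda_{\min}(\Upsilon)$, and the objective is the smooth function $F(\theta):=f_K$.

Since $W=KZ$, the map $\theta\mapsto(Z,K)$ is a diffeomorphism from $\Theta$ onto an open subset of $\mathcal Z\times\mathbb R^{m\times n}$. Let $\Delta$ denote the derivative along a direction $w\in\mathbb R^{n_\theta}$. Choosing $w$ is then the same as choosing $\Delta Z$ parallel to $\mathcal Z$ together with an arbitrary $\Delta K\in\mathbb R^{m\times n}$. The chain rule and (4) give
$$\nabla F^\top w=\langle\nabla f_K,\Delta K\rangle, \tag{7}$$
$$\Delta\Upsilon=\operatorname{diag}\bigl(0,\;B_u\,\Delta K\,Z+Z\,\Delta K^\top B_u^\top,\;0\bigr)\quad\text{if }\Delta Z=0, \tag{8}$$
where the blocks have sizes $n$, $n$, and $r$.

## V. The Flow as a Variational Identity

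### A. Completed Barrier Metric

Let $\Pi$ be the orthogonal projection of $\mathbb R^{m\times n}$ onto
$$\mathcal T:=\{\Sigma B_u^\top P\mid\Sigma\in\mathbb R^{m\times m},\ \Sigma^\top=-\Sigma\}.$$
The metric of [4] is $G:=\nabla^2(-\log\det\Upsilon)+J_K^\top\Pi J_K$, where $J_K$ is the linear map $w\mapsto\Delta K$. The derivative of $-\log\det\Upsilon$ along $w$ is $-\operatorname{tr}(\Upsilon^{-1}\Delta\Upsilon)$, and $\Upsilon$ is affine in $\theta$. Differentiating again along a direction $w'$, with derivative $\Delta'$, yields
$$w'^\top Gw=\operatorname{tr}\bigl(\Upsilon^{-1}\Delta'\Upsilon\,\Upsilon^{-1}\Delta\Upsilon\bigr)+\langle\Pi(\Delta'K),\Delta K\rangle. \tag{9}$$

**Lemma 2.** The matrix $G$ is smooth and positive definite on $\Theta$.

*Proof.* The matrix $L:=PB_u$ has full column rank. Hence $\Sigma\mapsto\Sigma L^\top$ carries a fixed basis of the skew-symmetric matrices to a smoothly varying basis of $\mathcal T$, so $\Pi$ and $G$ are smooth.

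By (9), $w^\top Gw=\|\Upsilon^{-1/2}\Delta\Upsilon\,\Upsilon^{-1/2}\|_F^2+\|\Pi(\Delta K)\|_F^2$. Suppose this vanishes. Then $\Delta\Upsilon=0$, so $\Delta Z=0$. Multiplying the middle block of (8) by $P$ on both sides shows that $L\,\Delta K$ is skew-symmetric. Also, $\langle\Delta K\,L,\Sigma\rangle=\langle\Delta K,\Sigma L^\top\rangle=0$ for all skew-symmetric $\Sigma$, so $\Delta K\,L$ is symmetric. Therefore
$$-\|L\,\Delta K\|_F^2=\operatorname{tr}\bigl((L\,\Delta K)^2\bigr)=\operatorname{tr}\bigl((\Delta K\,L)^2\bigr)=\|\Delta K\,L\|_F^2. \tag{10}$$
Both sides must be zero, which gives $\Delta K=0$ and thus $w=0$. ∎

Separating symmetric from skew-symmetric matrices by the trace of the square is a classical device, familiar from the proof of Korn's first inequality.

### B. Flow and Main Result

The flow of [4] is
$$\dot\theta=-G(\theta)^{-1}\nabla F(\theta),\qquad\theta(0)=\theta_0. \tag{11}$$
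It says that $\dot\theta^\top Gw+\nabla F^\top w=0$ for all $w$. By (7) and (9), it is therefore equivalent to
$$\operatorname{tr}\bigl(\Upsilon^{-1}\dot\Upsilon\,\Upsilon^{-1}\Delta\Upsilon\bigr)+\bigl\langle\nabla f_K+\Pi(\dot K),\,\Delta K\bigr\rangle=0\quad\text{for all directions }(\Delta Z,\Delta K). \tag{12}$$

**Theorem 1.** Under Assumption 1, fix $\theta_0\in\Theta$ with gain $K_0$.

1. **(i)** Problem (11) has exactly one solution in $\Theta$, and this solution is defined on $[0,\infty)$.
2. **(ii)** Every $K(t)$ belongs to $\mathcal P^+$. The loop closed with this gain is strictly passive with storage function $\frac12x^\top Z(t)^{-1}x$.
3. **(iii)** The cost satisfies $\frac{d}{dt}f_{K(t)}=-\|\nabla F\|_{G^{-1}}^2\le0$, and this derivative vanishes exactly when $K(t)=K^*$. The gain never leaves the compact set $\mathcal K_0:=\{K\in\mathcal K\mid f_K\le f_{K_0}\}$.
4. **(iv)** At every time $t\ge0$, the margin satisfies
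$$\delta(\theta(t))\ge\delta(\theta_0)\exp\Bigl(-\sqrt{t\,(f_{K_0}-f_{K(t)})}\Bigr). \tag{13}$$
5. **(v)** The equilibria are exactly the points of $\Theta$ with gain $K^*$, and they include all accumulation points of $\theta(t)$ in $\Theta$. When $K^*\notin\mathcal P^+$, the cost decreases strictly, and each compact subset of $\Theta$ is left for good after a finite time.
6. **(vi)** For a given initial pair $(Z(0),W(0))$, the curve $K(t)$ is the same in all coordinates $\theta=T\tilde\theta+c$ with $T$ invertible, and for all choices of $U$ and $V$.
7. **(vii)** Suppose that $(Z(t),K(t))\to(\bar Z,\bar K)$ as $t\to\infty$, with $\bar Z\succ0$. Then $\bar P:=\bar Z^{-1}$ is a certificate of $\bar K$, so $\bar K\in\mathcal P^0$. The matrix $\nabla f_{\bar K}\bar PB_u$ is symmetric and positive semidefinite.

This is [4, Theorem 2] with positive semidefiniteness added in (vii). The Appendix derives it from (12).

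**Remark 1.** According to [4, Proposition 2], the matrix $\nabla f_{\bar K}\bar PB_u$ is symmetric and positive semidefinite whenever $\bar K$ is a local minimizer over $\mathcal K\cap\mathcal P^0$ with certificate $\bar P$. For limits of the flow, [4] proves symmetry and observes semidefiniteness numerically. Both have the same cause. By (18) below, this matrix is the asymptotic growth rate of a symmetric positive definite matrix.

## VI. Discussion and Limitations

The proof in [4] rests on its Proposition 1, Theorem 1, and Lemmas 1 and 4–7. Table I shows what takes their place.

**Table I.** Steps of the two proofs. Numbers in the middle column refer to [4].

| Task | Proof in [4] | Present proof |
|---|---|---|
| Dissipation inequality | Quadratic identity (Lemma 1) | The same identity (2) |
| Certificates | Cases $D=0$ and $D\ne0$, two congruences, two Schur complements (Proposition 1, Theorem 1, Lemma 4) | Factorization (5) |
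| Stationary points | Formulas for the lifted gradient (Lemma 5) | $K$ is a coordinate |
| $G\succ0$ | Kronecker form of the Hessian, computation of its kernel, two classes of directions (Lemmas 6 and 7(i)) | Trace identity (10) |
| (i), (iv) | Length estimate | The same estimate, as the matrix inequality (16) |
| (v) | Dwell-time estimate on a ball, with disjoint time intervals | The cost is constant on a limit orbit |
| (vi) | Transformation laws for metric and gradient (Lemma 7(iii)) | Identity (12) does not contain $\theta$ |
| (vii) | Dual-norm bound built on the kernel (Lemma 7(ii)), then an integrability argument | Time average of (17), with a stronger conclusion |

The only background result we add is the continuous dependence of solutions on initial data. The auxiliary results of [4] also contain information that the theorem does not need, such as gradient formulas for implementation, and we do not recover it. As in [4], convergence is a hypothesis of (vii), and the limit is not claimed to be a minimizer.

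## VII. Conclusion and Outlook

Written in terms of the gain and the inverse storage matrix, the flow of Gießler and Hohmann is the single identity (12). Together with one factorization and one trace identity, it yields their whole theorem and the remaining half of their necessary condition for limits. Conditions under which the gain and its certificate converge remain to be found.

## Appendix: Proof of Theorem 1

### Local existence, (ii), and (iii)

By Lemma 2, the vector field in (11) is smooth, so there is a unique maximal solution in $\Theta$ on an interval $[0,t_+)$. On this interval, (ii) follows from the definition of $\Theta$ and (2).

Put $\sigma:=\|\dot\theta\|_G=\|\nabla F\|_{G^{-1}}$. Testing (12) with the velocity $(\dot Z,\dot K)$ gives
$$-\frac{d}{dt}f_K=\|\Upsilon^{-1/2}\dot\Upsilon\,\Upsilon^{-1/2}\|_F^2+\|\Pi(\dot K)\|_F^2=\sigma^2. \tag{14}$$
Thus $K(t)\in\mathcal K_0$. Since $\Delta K$ in (7) is arbitrary, $\nabla F=0$ is equivalent to $\nabla f_K=0$, that is, to $K=K^*$. This proves (iii) on $[0,t_+)$ and identifies the equilibria as claimed in (v).

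### Statements (iv) and (i)

This step follows the estimate of [4]. By (14) and the Cauchy–Schwarz inequality,
$$\ell(t):=\int_0^t\sigma\,ds\le\sqrt{t\,(f_{K_0}-f_{K(t)})}\le\sqrt{t\,f_{K_0}}. \tag{15}$$
The Frobenius norm bounds every eigenvalue, so (14) also gives $-\sigma\Upsilon\preceq\dot\Upsilon\preceq\sigma\Upsilon$. Hence $e^{\ell}\Upsilon$ is nondecreasing and $e^{-\ell}\Upsilon$ is nonincreasing in the semidefinite order, and
$$e^{-\ell(t)}\Upsilon(0)\preceq\Upsilon(t)\preceq e^{\ell(t)}\Upsilon(0). \tag{16}$$
The left inequality and (15) prove (13).

If $t_+$ were finite, then with $\gamma:=\exp\sqrt{t_+f_{K_0}}$ the solution would stay in
$$\{(Z,K)\in\mathcal Z\times\mathcal K_0\mid\gamma^{-1}\Upsilon(0)\preceq\Upsilon\preceq\gamma\,\Upsilon(0)\}.$$
This set is closed, and it is bounded because $Z$ is a block of $\Upsilon$. By (6), it corresponds to a compact subset of $\Theta$, which contradicts Section II-C. So $t_+=\infty$, and (i)–(iv) hold.

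### Statement (v)

The cost decreases to a limit $f_\infty\ge0$. Let $\theta(t_k)\to\bar\theta\in\Theta$ with $t_k\to\infty$, and let $\vartheta$ be the solution starting at $\bar\theta$. Continuous dependence gives
$$F(\vartheta(s))=\lim_{k\to\infty}F(\theta(t_k+s))=f_\infty\qquad\text{for all }s\ge0.$$
By (iii) applied to $\vartheta$, the gain at $\bar\theta$ is $K^*$, so $\bar\theta$ is an equilibrium.

If $K^*\notin\mathcal P^+$, no point of $\Theta$ has gain $K^*$. The cost then decreases strictly by (iii). Moreover, $\theta(t)$ has no accumulation point in $\Theta$, so it cannot visit a compact subset of $\Theta$ at arbitrarily late times.

### Statement (vi)

Identity (12) is a condition on the curve $(Z,K)$ in which $\theta$ does not appear. The space $\mathcal Z$ depends on $V$ only through its range. Any other choice of $U$ has the form $UO$ with $O$ orthogonal. It conjugates $\Upsilon$ by the constant orthogonal matrix $\operatorname{diag}(I_{2n},O)$, which affects neither $\Upsilon\succ0$ nor the trace in (12). The same curve thus solves the flow for every choice, and uniqueness gives (vi).

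### Statement (vii)

Passing to the limit gives $\bar Z\in\mathcal Z$, $\bar K\in\mathcal K_0$, and $\bar N(\bar Z,\bar K\bar Z)\preceq0$. By Lemma 1, $\bar P$ is a certificate of $\bar K$.

Now test (12) with $\Delta Z=0$. Let $\Gamma\succ0$ be the middle diagonal block of $\Upsilon^{-1}$ in the partition of (8). Since $\Upsilon^{-1}\dot\Upsilon\,\Upsilon^{-1}=-\frac{d}{dt}\Upsilon^{-1}$, equation (8) turns the trace in (12) into $-2\langle B_u^\top\dot\Gamma Z,\Delta K\rangle$. As $\Delta K$ is arbitrary,
$$2B_u^\top\dot\Gamma Z=\nabla f_K+\Pi(\dot K). \tag{17}$$
Multiply on the right by $PB_u$ and average over $[0,t]$. The term $\nabla f_KPB_u$ converges to $\nabla f_{\bar K}\bar PB_u$, and so does its average. The average of $\Pi(\dot K)PB_u$ tends to zero, because $P$ is bounded and $\int_0^t\|\Pi(\dot K)\|_F\,ds\le\sqrt{t\,f_{K_0}}$ by (14) and (15). Therefore
$$\nabla f_{\bar K}\bar PB_u=\lim_{t\to\infty}\frac2t\,B_u^\top\Gamma(t)B_u, \tag{18}$$
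and the right side is symmetric and positive semidefinite. ∎
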